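# Exact Regret Rates for Contextual Bandits with Stream-Based Active Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—In stream-based active learning, a contextual bandit learner must pay an annotator to see a reward. Song and Xu proposed a model in which the price scales with the $\beta_1$-th power of the width of a confidence interval sent with the query. For $\beta_1\ge1$ and total dimension $d$, they proved a regret bound of $O(T^{\frac{d+1}{d+2}}\ln T)$. We determine the minimax regret of this model up to a constant factor for every $\beta_1\ge0$, with $d$ replaced by the zooming dimension $z\le d$. The rate is $T^{\frac{z+1}{z+2}}$ for $\beta_1>1$. It is larger by a factor $(\ln T)^{1/(z+2)^2}$ at $\beta_1=1$, and polynomially larger for $\beta_1<1$. A single algorithm attains these rates without knowing $z$ or $T$. When queries are free, it also removes the logarithmic factor from the expected regret bound of contextual zooming. The lower bounds apply to every algorithm whose confidence statements are valid, in a sense that we make precise.

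## I. INTRODUCTION

A contextual bandit learner [1][2] observes a context, selects an arm, and improves its later selections using the rewards that it sees. In applications such as diagnosis and stream mining, an expert must first be paid to determine the reward. Song and Xu [3], following Song [4], model the fact that this work is cheaper when the learner supplies good prior information. In their model, a query carrying an interval $[a,b]$ and a significance level $\delta$ costs $c[(b-a)^{\beta_1}+\eta\delta^{\beta_2}]$.

For $\beta_1,\beta_2\ge1$, Theorem 1 of [3] states a regret of $O(T^{\frac{d+1}{d+2}})$, where $d$ is the sum of the context and arm dimensions. Its proof gives this bound with an additional factor $\ln T$ (see (27) there), and the accompanying lower bound is the one for free queries. We know of no better result for this model. These bounds leave open how much regret the queries actually cause.

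In this paper, we answer that question. For fixed $c>0$ and zooming dimension $z\in(0,d]$, the minimax regret has order

$$
\begin{cases}
T^{\frac{z+1}{z+2}}, & \beta_1>1,\\[2pt]
T^{\frac{z+1}{z+2}}(\ln T)^{\frac1{(z+2)^2}}, & \beta_1=1,\\[2pt]
T^{\frac{z+2-\beta_1}{z+3-\beta_1}}(\ln T)^{\frac{\beta_1}{(z+2)(z+3-\beta_1)}}, & 0\le\beta_1<1.
\end{cases}\tag{1}
$$

Already at $z=d$, this improves the bound proved in [3] throughout its parameter range. It also shows that the logarithm-free statement in [3] cannot hold at $\beta_1=1$. When $\beta_1\le3$ and $\beta_1<z+2$, our bounds match uniformly in $c$ as well.

Other work on paid observations assumes a constant price, which corresponds to $\beta_1=0$. For finitely many arms, the regret then scales as $c^{1/3}T^{2/3}$ [5][6][7]. Cai and Kandasamy [8] study cost-dependent labeling thresholds for streaming regression.

For free queries, the zooming bounds of [2][9][10] contain logarithmic factors. In particular, contextual zooming [2] gives $O(T^{\frac{z+1}{z+2}}\log T)$. Potfer and Perchet [11] refine the non-contextual bounds in a different direction, using integrals of the gap, and also retain a logarithm. Logarithm-free bounds are known for a fixed discretization [12][13] and for finitely many arms with i.i.d. contexts [14]. At $c=0$, our expected regret bound is logarithm-free and adapts to $z$, with a constant that depends on the ambient dimension.

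Our algorithm uses adaptive partitions as in [2][9][10], scale-dependent confidence levels in the spirit of [12][14][15], and subsampled feedback as in [16]. It keeps the estimates that select arms separate from the more reliable estimates sent to the annotator. Our lower bound starts from the usual hidden-bump construction [1][2] and the two-point method for confidence intervals [17]. It adds a second perturbation of random radius, which limits what a learner can save by querying next to points that it already knows.

Section II gives the model and Section III the algorithm. Section IV proves the upper and lower bounds. Section V evaluates the rates in an example, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. System Model

The context space $\mathcal X$ and the arm space $\mathcal K$ are compact subsets of Euclidean spaces. Their covering numbers at radius $\rho$ are $O(\rho^{-d_X})$ and $O(\rho^{-d_K})$, and $d=d_X+d_K$. The contexts $x_1,x_2,\dots$ form an arbitrary sequence fixed in advance. Random contexts that are independent of the learner and the reward noise are handled by conditioning.

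In slot $t$, the learner sees $x_t$, selects an arm $k_t$, and chooses $q_t\in\{0,1\}$. We write $y_t=(x_t,k_t)$. Given the past and these choices, the reward $r_t\in[0,1]$ has mean $\mu(y_t)$. An *instance* consists of the context sequence and the reward distributions.

The reward is revealed only if $q_t=1$. In that case, the learner first sends prior information $(a_t,b_t,\delta_t)$ and pays

$$c_t=c\big[(b_t-a_t)^{\beta_1}+\eta\,\delta_t^{\beta_2}\big].\tag{2}$$

We allow all $c\ge0$, $\beta_1\ge0$ and $\beta_2,\eta>0$, with the convention $0^0=1$.

The prior information asserts that $\mu(y_t)\in[a_t,b_t]$ with probability at least $1-\delta_t$. A lower bound requires a precise form of this assertion. Say that slot $t$ has a *wrong query* if $q_t=1$ and $\mu(y_t)\notin[a_t,b_t]$.

**Definition 1.** *An algorithm is* slotwise valid *if, for every instance, every $t$ and every $\delta\in(0,1)$,*
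$$\Pr\{\text{slot } t \text{ has a wrong query with }\delta_t\le\delta\}\le\delta .$$
*It is* uniformly valid *if, for every instance and every $\delta\in(0,1)$,*
$$\Pr\{\text{some slot } t \text{ has a wrong query with }\delta_t\le\delta\}\le\delta .$$

Uniform validity is the analogue of time-uniform coverage [18]: the assertion holds whichever query the annotator chooses to check. Our algorithm has this stronger property.

For $\beta_1\ge1$, which is the range of [3], the lower bounds in (1) need only slotwise validity. For $\beta_1<1$ we assume uniform validity. In that range it pays to query rarely, and slotwise validity says little about rare queries. For example, a learner that queries with probability $p$ could attach $\delta_t=p$ to any interval at all.

### B. Learning Regret

Let $\Delta(x,k)=\max_{k'}\mu(x,k')-\mu(x,k)$. The regret against an oracle that knows $\mu$ and never queries is

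$$R(T)=\mathbb E\sum_{t=1}^T\big[\Delta(y_t)+c_tq_t\big].\tag{3}$$

**Assumption 1.** *For known constants $L_X$ and $L_K$,*
$$|\mu(x,k)-\mu(x',k')|\le L_X\|x-x'\|+L_K\|k-k'\|.$$

For $z\ge0$ and $0\le\beta<z+2$, define

$$\epsilon_0(T)=T^{-\frac1{z+2}},\qquad \epsilon_1(T)=\Big(\frac cT\big[\ln(e+T/c)\big]^{\frac\beta{z+2}}\Big)^{\frac1{z+3-\beta}},$$

with $\epsilon_1=0$ if $c=0$. Our bounds are stated in terms of

$$\Phi_{z,\beta}(T)=T\min\{1,\ \epsilon_0(T)+\epsilon_1(T)\}.\tag{4}$$

## III. THE ALGORITHM

We call the algorithm Certified Zooming with Active Learning (CZ-AL).

### A. Useful Notions

**Clusters.** Take nested partitions of $\mathcal X$ and of $\mathcal K$, indexed by a depth $j\ge0$ and trivial at depth $0$. A depth-$j$ *cluster* is the product of a depth-$j$ context set and a depth-$j$ arm set. The clusters are the nodes of a tree with root $\mathcal X\times\mathcal K$. We require two properties:

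- Every cluster has at most $D=2^g$ children, where $g\ge1$ is an integer.
- On a depth-$j$ cluster, $\mu$ varies by at most $\rho_j=2^{-j}$.

By Assumption 1, suitably scaled dyadic grids have both properties and have $O(2^{jd})$ clusters at depth $j$. The upper bound uses no other geometry.

**Certificates.** Let $h=1+\lceil\beta_1/\beta_2\rceil$ and $n_i=(g+h+2)\,i\,4^i$. A cluster of depth $i\ge1$ becomes *certified* once $n_i$ queries have fallen in it, counting from slot 1. If $\bar r$ is the mean of these $n_i$ rewards, its certificate is

$$(a,b,\delta)=\big(\max\{0,\bar r-2\rho_i\},\ \min\{1,\bar r+2\rho_i\},\ 2^{-hi}\big).$$

The root is certified from the start, with certificate $(0,1,0)$. Certificates are never changed or discarded. A query that carries a certificate of depth at least $i$ costs at most

$$\bar c_i=c\,(4^{\beta_1}+\eta)\,2^{-i\beta_1}.\tag{5}$$

**Blocks and Epochs.** For $H=1,2,4,\dots$, block $H$ consists of the slots $H,\dots,2H-1$. A block is divided into epochs with indices $J=\log_2H,\ \log_2H-1,\dots$. Epoch $J$ aims at accuracy $\epsilon=2^{-J}$.

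**Active Clusters.** During an epoch, the active clusters partition $\mathcal X\times\mathcal K$. Each active cluster $B$ has an index $U(B)$. An epoch starts with only the root active, with index $1$.

**Control Functions.** When a cluster $B$ of depth $j$ is activated, let $i_B$ be the largest depth of a certified cluster among $B$ and its ancestors. Write $\rho_B=\rho_j$. The *quota* and the *period* of $B$ are fixed at that moment as

$$m_B=m_j=g\,4^j\max\{1,J-j\},\qquad \tau_B=\max\{1,\lceil \bar c_{i_B}/\rho_B\rceil\}.\tag{6}$$

### B. The Algorithm

**Algorithm 1** (CZ-AL in block $H$). Start epoch $J=\log_2H$ with $S=0$. In each slot $t$ of the block:

1. Among the active clusters whose context set contains $x_t$, select one with the largest index and call it $B_t$. Select any arm $k_t$ with $y_t\in B_t$.
2. Query if the number of selections of $B_t$ in this epoch, including this one, is a multiple of $\tau_{B_t}$. In that case, send the certificate of the deepest certified cluster containing $y_t$, observe $r_t$, and issue any new certificates.
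3. If $m_{B_t}$ queries have now been made on selections of $B_t$ in this epoch, call $B_t$ *completed*. Let $\hat\mu$ be the mean of those rewards. Replace $B_t$ by its children, each with index $\hat\mu+2\rho_{B_t}$.
4. If $B_t$ has depth less than $J$, add $\rho_{B_t}$ to $S$.
5. If $S\ge H2^{-J}$, the epoch *fails*. Start epoch $J-1$ with $S=0$ in the next slot.

Epoch $0$ cannot fail, so the algorithm is well defined. The period keeps the query cost per selection of $B$ at most $\rho_B$. Step 5 abandons an accuracy that turns out to be too expensive.

## IV. REGRET ANALYSIS

Fix $T$ and ignore all later slots. We use the following notions.

- **Zooming class.** Let $N_j$ be the number of depth-$j$ clusters that contain a pair $(x_t,k)$ with $t\le T$ and $\Delta(x_t,k)\le\rho_j$. The class $\mathcal I_T(z,C_0)$ consists of the instances with $N_j\le C_02^{jz}$ for all $j$. For a suitable $C_0$, one can always take $z=d$, or take $z$ to be the contextual zooming dimension of [2].
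- **Noise averages.** After a stopping time, mark queries by a rule that decides before the reward is seen. Let $\xi$ be the average of $r_t-\mu(y_t)$ over the first $m$ marked queries, with $\xi=0$ if there are fewer than $m$. Conditionally on the history at the stopping time, the Azuma–Hoeffding inequality gives
$$\Pr\{\xi\ge v\}\le e^{-2mv^2},\qquad\Pr\{\xi\le-v\}\le e^{-2mv^2}\qquad(v>0).\tag{7}$$
- **Cluster noise.** Within an epoch, $\xi_B$ denotes this average over the $m_B$ queries of $B$. If $B'$ is an activated child of $B$, then for all $y\in B'$,
$$\mu(y)+\rho_B+\xi_B\le U(B')\le\mu(y)+3\rho_B+\xi_B.\tag{8}$$

The letter $C$ denotes constants that depend only on $d,g,z,C_0,\beta,\beta_1,\beta_2,\eta$, and never on $c$ or $T$. In Lemmas 2–4 we fix epoch $J$ of block $H$, put $\epsilon=2^{-J}$, and condition on the history at the start of the epoch.

**Lemma 1.** *CZ-AL is uniformly valid.*

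*Proof.* A depth-$i$ certificate is correct on its whole cluster if its noise average is at most $\rho_i$ in absolute value. By (7), the probability that some certificate of depth at least $i\ge1$ is incorrect is at most
$$\sum_{l\ge i}2^{gl}\cdot2e^{-2(g+h+2)l}\le\sum_{l\ge i}2\cdot 2^{-(h+2)l}\le2^{-hi}.$$
Given $\delta$, apply this to the least $i\ge1$ with $2^{-hi}\le\delta$. The certificate of the root is always correct. $\square$

**Lemma 2.** *The expected regret of the epoch, including query costs, is at most $CH\epsilon$.*

*Proof.* Sums over $t$ run over the slots of the epoch. Since $H\epsilon\ge1$, Step 5 gives $S\le2H\epsilon$. Selections of depth at least $J$ have $\rho_{B_t}\le\epsilon$. A completed cluster $B$ has been selected exactly $m_B\tau_B$ times. Hence
$$\sum_{B\text{ completed}}m_B\tau_B\rho_B\le\sum_t\rho_{B_t}\le3H\epsilon.\tag{9}$$
Each query of $B$ costs at most $\bar c_{i_B}\le\tau_B\rho_B$ and closes a group of $\tau_B$ selections. So the total query cost is at most $3H\epsilon$.

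While the root is active, $\Delta(y_t)\le1=\rho_{B_t}$. For the other slots, let $G_t$ be the parent of $B_t$. Fix an optimal pair $y_t^*$ for $x_t$, and let $G_{t,j}$ be the depth-$j$ cluster containing it. The index of $B_t$ is at least that of the active cluster containing $y_t^*$. Applying (8) to both clusters gives
$$\Delta(y_t)\le6\rho_{B_t}+(\xi_{G_t})_++\sum_{j\ge0}(-\xi_{G_{t,j}}-\rho_j)_+.\tag{10}$$
The sum over $t$ of the first term is bounded by (9).

For the third term, the clusters $G_{t,j}$ are not random. Integrating (7) yields
$$\mathbb E(-\xi_{G_{t,j}}-\rho_j)_+\le m_j^{-1/2}e^{-2m_j\rho_j^2}\le\rho_je^{-2\max\{1,J-j\}}.$$
The sum over $j$ is at most $3\epsilon$. Summing over all slots of the block gives at most $3H\epsilon$.

For the second term, let $B'$ be a child of $B$. Then $m_{B'}\le4m_B$. Also $\tau_{B'}\le2\tau_B$, because $i_{B'}\ge i_B$. Therefore
$$\sum_t(\xi_{G_t})_+\le8D\sum_{B\text{ completed}}m_B\tau_B(\xi_B)_+ .$$
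By (9), the root contributes at most $3H\epsilon$ to the last sum. For any other $B$, the product $m_B\tau_B$ is known when $B$ is activated. At that time, (7) bounds the conditional mean of $(\xi_B)_+$ by $m_B^{-1/2}\le\rho_B$. The expected contribution of these clusters is thus at most
$$\mathbb E\sum_{\substack{B\text{ activated}\\ B\ne\text{root}}}m_B\tau_B\rho_B\le4D\,\mathbb E\sum_{B\text{ completed}}m_B\tau_B\rho_B\le12DH\epsilon,$$
where each cluster has been charged to its parent. $\square$

**Lemma 3.** *Let $V_j$ be the number of depth-$j$ clusters activated in the epoch. On $\mathcal I_T(z,C_0)$, we have $\mathbb EV_j\le C2^{jz}$ for $0\le j\le J$.*

*Proof.* Every activated cluster other than the root is a child of a selected cluster. It therefore suffices to bound the expected number of selected clusters at each depth $1\le j\le J$.

Consider a depth-$j$ cluster $B$ whose context set contains one of $x_1,\dots,x_T$. Fix $y_B=(x_B,k_B)\in B$ with $x_B$ such a context. Let $i\le j$ be the largest integer with $\Delta(y_B)\le\rho_i$, and put $u=j-i$. The depth-$i$ cluster containing $y_B$ is counted in $N_i$, so at most $N_iD^u$ clusters $B$ have a given value of $i$. We claim that
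$$\Pr\{B\text{ is selected}\}\le Ce^{-2gu}.\tag{11}$$

We may assume $u\ge5$. Then $\Delta(y_B)>\rho_i/2$ and $7\rho_j\le\rho_i/4$. Let $k^*$ be optimal for $x_B$, and let $B^\circ$ be the depth-$j$ cluster containing $(x_B,k^*)$.

Suppose that $B$ is selected in slot $t$. Then $(x_t,k^*)\in B^\circ$. Let $G$ be the parent of the active cluster containing $(x_t,k^*)$, and let $B^-$ be the parent of $B$. By the selection rule and (8),
$$\mu(x_B,k^*)-\rho_j+\rho_G+\xi_G\le U(B)\le\mu(y_B)+6\rho_j+\xi_{B^-}.$$
It follows that $\xi_{B^-}\ge\rho_i/8$ or $-\xi_G\ge\rho_G+\rho_i/8$.

The cluster $G$ meets $B^\circ$. There is one candidate for $G$ at each depth $l<j$, and there are at most $D^{l-j}$ at each depth $l\ge j$. For all $l$ we have $2m_l(\rho_i/8)^2\ge4^{l-i}/32$, and for $l<j$ we have $2m_l\rho_l^2\ge2g(j-l)$. By (7), the probability in (11) is at most
$$e^{-4^{u-1}/32}+\sum_{l<j}e^{-2g(j-l)-4^{l-i}/32}+\sum_{l\ge j}D^{l-j}e^{-4^{l-i}/32}.$$
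Since $D\le e^{2g}$, this is at most
$$(e^{2g}+1)\,e^{-2gu}\sum_{a\in\mathbb Z}e^{2ga-4^a/32}.$$
The series converges, which proves (11).

Finally, $De^{-2g}\le1/2$. The expected number of selected depth-$j$ clusters is therefore at most $C\sum_{i\le j}N_i2^{-(j-i)}\le C2^{jz}$. $\square$

**Lemma 4.** *Let $0\le\beta\le\beta_1$, $\beta<z+2$ and $J\ge1$. On $\mathcal I_T(z,C_0)$, the final value of $S$ satisfies*
$$\mathbb ES\le C\Big(\epsilon^{-z-1}+c\,\epsilon^{\beta-z-2}J^{\frac\beta{z+2}}\Big).$$

*Proof.* Let $\mathcal B$ be the set of activated clusters of depth less than $J$. By (6),
$$S\le\sum_{B\in\mathcal B}m_B\tau_B\rho_B\le\sum_{B\in\mathcal B}m_B(\rho_B+\bar c_{i_B}).$$
Lemma 3 and the convergence of $\sum_{u\ge1}u2^{-u}$ give
$$\mathbb E\sum_{B\in\mathcal B}m_B\rho_B\le C\epsilon^{-z-1},\qquad \mathbb E\sum_{B\in\mathcal B}m_B\le C\epsilon^{-z-2}.\tag{12}$$

For $i<J$, let $Y_i$ be the sum of $m_B$ over the $B\in\mathcal B$ with $i_B=i$. Those of depth $i$ or $i+1$ contribute at most $V_im_i+V_{i+1}m_{i+1}$.

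Each deeper such $B$ has a depth-$(i+1)$ ancestor $G$, activated in this epoch, that is still uncertified when $B$ is activated. Fix $G$, and consider the last such activation below it. At that moment the parents of all these clusters $B$ are completed, and all their queries have fallen in $G$. The quotas of these parents therefore sum to less than $n_{i+1}$. Hence the clusters $B$ below $G$ contribute at most $4Dn_{i+1}$ to $Y_i$.

There are $V_{i+1}$ choices of $G$, and $m_i,m_{i+1},n_{i+1}\le CJ4^i$. Lemma 3 now gives
$$\mathbb EY_i\le CJ\rho_i^{-z-2}.\tag{13}$$

Put $w=\epsilon J^{1/(z+2)}$, and note that $\bar c_i\le Cc\rho_i^\beta$. We use (13) for $\rho_i>w$ and (12) for the remaining $i$ together:
$$\mathbb E\sum_i\bar c_iY_i\le Cc\big(Jw^{\beta-z-2}+w^\beta\epsilon^{-z-2}\big).$$
Both terms in parentheses equal $\epsilon^{\beta-z-2}J^{\beta/(z+2)}$. $\square$

These lemmas yield the upper bound.

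**Theorem 1.** *CZ-AL is uniformly valid. Let $z\ge0$ and $0\le\beta\le\beta_1$ with $\beta<z+2$. For every $c\ge0$, every $T\ge1$ and every instance in $\mathcal I_T(z,C_0)$, its regret satisfies*
$$R(T)\le C\,\Phi_{z,\beta}(T).$$
*The algorithm does not use $z$, $C_0$, $\beta$ or $T$.*

*Proof.* Validity is Lemma 1. Fix a block $H\le T$, write $\epsilon_0=\epsilon_0(H)$ and $\epsilon_1=\epsilon_1(H)$, and put $\bar\epsilon=A(\epsilon_0+\epsilon_1)$ for a constant $A\ge1$.

Consider an epoch with $J\ge1$ and $\epsilon=2^{-J}\ge\bar\epsilon$. Then $\epsilon^{-z-1}\le H\epsilon/A$. If $c>0$, then $\epsilon_1<1$, and so $\epsilon\ge\epsilon_1\ge\epsilon_1^{z+3-\beta}\ge c/H$. This gives $J\le2\ln(e+H/c)$, and hence
$$c\,\epsilon^{\beta-z-2}J^{\frac\beta{z+2}}\le2H\epsilon\,(\epsilon_1/\epsilon)^{z+3-\beta}\le2H\epsilon/A.$$
By Lemma 4 and Markov's inequality, we can fix $A$ so that every such epoch fails with conditional probability at most $1/4$.

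By Lemma 2, the epochs with $\epsilon<\bar\epsilon$ have total expected regret at most $CH\min\{1,\bar\epsilon\}$. Further epochs exist only if $\bar\epsilon\le1$. Number them $u=0,1,\dots$. Since $\bar\epsilon\ge1/H$, epoch number $u$ has $\epsilon\le2^{u+1}\bar\epsilon$. It is reached with probability at most $4^{-u}$. These epochs therefore contribute at most $CH\bar\epsilon\sum_u2^{-u}$.

The expected regret of the block is thus at most $C\Phi_{z,\beta}(H)$. The function $\Phi_{z,\beta}(H)/H^a$ is nondecreasing for $a=\min\{\frac12,\frac{z+2-\beta}{z+3-\beta}\}>0$. Summing over the powers of two $H\le T$ completes the proof. $\square$

Taking $\beta=\min\{\beta_1,3/2\}$ gives the upper bounds in (1). Taking $c=0$ gives $O(T^{\frac{z+1}{z+2}})$ for free queries.

We turn to the lower bound. From now on, $\mathcal X=[0,1]^{d_X}$ and $\mathcal K=[0,1]^{d_K}$, with $d_X\ge0$ and $d_K\ge1$. We use the sup norm, $L_X=L_K=1/2$, and dyadic cubes as clusters. Fix $0<z\le d$ and $C_0\ge38^d$. Algorithms may be randomized and may know $z$ and $T$.

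Let $W$ be the number of wrong queries up to slot $T$. The next lemma assumes no validity. It says that an algorithm with a small reward loss must send wide intervals or many wrong ones.

**Lemma 5.** *Let $0\le\beta\le3$ and $\gamma>0$. There are $\kappa,\epsilon_*>0$, depending only on $d,z,\beta,\gamma$, with the following property. Let $\epsilon=2^{-J}\le\epsilon_*$ and $T\ge2^d\epsilon^{-z}$, and put*
$$n=\epsilon^{-z-2},\qquad\ell=\ln(1/\epsilon),\qquad\bar w=\epsilon\,\ell^{1/(z+2)}.$$
*There is a prior on $\mathcal I_T(z,C_0)$ under which every algorithm with $\mathbb E\sum_t\Delta(y_t)<\kappa T\epsilon$ satisfies both*
$$\mathbb E\sum_tq_t\ge\kappa n\tag{14}$$
*and*
$$\bar w^{-\beta}\,\mathbb E\sum_tq_t(b_t-a_t)^\beta+\epsilon^{-\gamma}\,\mathbb E\min\{W,n\}\ge\kappa n.\tag{15}$$

*Proof.* Throughout, $\epsilon_*$ is taken sufficiently small.

*Step 1: the grid.* Put $\alpha=z/d$. Let $F$ be the set of numbers $\sum_{i=1}^Je_i2^{-i}$ with $e_i\in\{0,1\}$, where $e_i=0$ unless $\lceil\alpha i\rceil>\lceil\alpha(i-1)\rceil$. Set
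$$X_0=F^{d_X},\qquad K_0=F^{d_K},\qquad P=X_0\times K_0.$$
The set $P$ is $\epsilon$-separated. For $i\le J$ it meets exactly $2^{d\lceil\alpha i\rceil}\in[2^{iz},2^{d+iz}]$ cubes of depth $i$, each in the same number of points. The contexts cycle through $X_0$, so each $x\in X_0$ occurs $T_x\ge T/(2|X_0|)$ times.

For a depth $I\le J$, put $w=2^{-I}$. Let $M$ be the number of points of $P$ in a depth-$I$ cube that meets $P$, and put $\lambda=M(w/\epsilon)^2$. Then $\lambda$ is within a factor $2^d$ of $(w/\epsilon)^{z+2}$. It equals $1$ at $I=J$ and grows by a factor between $4$ and $2^{d+2}$ when $I$ decreases by one.

Choose the least $I$ with $\lambda\le\gamma\ell$. Then $w/\bar w$ lies between two positive constants, and
$$9w^2\le1\le\lambda,\qquad e^\lambda\le\epsilon^{-\gamma}.$$

Sort the depth-$I$ cubes that meet $P$ by their integer coordinates modulo 6, and keep a largest class. Let $O$ be the set of lower corners of the kept cubes. These corners are $6w$-separated. Let $P'$ be the set of points of $P$ in the kept cubes, and let $o(p)$ be the corner of the cube containing $p\in P'$. Then $|P'|=M|O|\ge6^{-d}|P|$. With $m=\epsilon^{-2}$ and $n'=m|P'|$, we have
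$$6^{-d}n\le n'\le2^dn,\qquad\lambda|O|=w^2n'.$$

*Step 2: the prior.* Draw the following variables independently.

- For each $o\in O$, draw a fair bit $\sigma_o$ and a radius $s_o$ uniform on $[2w,3w]$.
- For each $x\in X_0$, let $\theta_x=\varnothing$ with probability $1/2$, and otherwise let $\theta_x$ be uniform on $K_0$.

Put $\phi_o(y)=(s_o-\|y-o\|)_+$. Rewards are Bernoulli, and their mean at $y=(x',k)$ is
$$\mu(y)=\frac12-\frac{\operatorname{dist}(k,K_0)}4-\frac1{16}\sum_{o\in O}\sigma_o\phi_o(y)+\frac1{16}\sum_{x:\,\theta_x\ne\varnothing}\Big(\frac\epsilon2-\|y-(x,\theta_x)\|\Big)_+ .$$

In each sum the terms are positive on disjoint sets, so each sum is 1-Lipschitz. Thus Assumption 1 holds, and $\Delta(x,k)\ge\operatorname{dist}(k,K_0)/8$. Every cube counted in $N_j$ is therefore within distance $8\rho_j$ of $P$. This gives $N_j\le19^d2^{d+jz}\le C_02^{jz}$ for all $j$.

All means lie in $[1/8,7/8]$. For two Bernoulli laws with means $u,v$ in this range, the KL and $\chi^2$ divergences are at most $10(u-v)^2$.

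*Step 3: many grid points are queried often.* Fix $p=(x,k)\in P'$. Let $A_p$ count the slots with $x_t=x$ and $\|k_t-k\|<\epsilon/2$, and let $Q_p$ count the queries among them. Define
$$E_p=\{A_p\le T_x/2,\ Q_p<m\}.$$
Let $\Pr^0_p$ be the law given $\sigma_{o(p)}=0$ and $\theta_x=\varnothing$. Let $\Pr^1_p$ be the law given $\sigma_{o(p)}=0$ and $\theta_x=k$.

Under $\Pr_p^1$, each slot with context $x$ that is not counted in $A_p$ has gap at least $\epsilon/32$. Hence
$$\mathbb E\sum_t\Delta(y_t)\ge\sum_{p\in P'}\frac{\Pr^1_p(E_p)}{4|K_0|}\cdot\frac T{4|X_0|}\cdot\frac\epsilon{32}=\frac{T\epsilon}{512|P|}\sum_{p\in P'}\Pr\nolimits^1_p(E_p).$$
If $\kappa\le6^{-d}/5120$, the average of $\Pr_p^1(E_p)$ over $P'$ is therefore at most $0.1$.

The event $E_p$ is determined by the history stopped at the $m$-th query counted in $Q_p$, or at $T$ if there is none. With the other prior variables fixed, the two reward means differ only at the queries counted in $Q_p$, and by at most $\epsilon/32$. By the chain rule, the KL divergence between the stopped histories is at most $10m(\epsilon/32)^2<0.01$. Pinsker's inequality gives $\Pr^0_p(E_p)\le\Pr_p^1(E_p)+0.1$.

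For each $x$, at most one $p=(x,k)$ has $A_p>T_x/2$. Since $\Pr_p^0\le4\Pr$, the average of $\Pr^0_p\{A_p>T_x/2\}$ over $P'$ is at most $4\cdot6^d/|K_0|$. This is at most $0.1$ for small $\epsilon$, because $z>0$.

It follows that the average of $\Pr_p^0\{Q_p\ge m\}$ is at least $0.7$. In particular,
$$\sum_{p\in P'}\Pr\{\sigma_{o(p)}=0,\ Q_p\ge m\}\ge|P'|/8.\tag{16}$$
Thus $\mathbb E\sum_tq_t\ge n'/8$, which proves (14).

*Step 4: early queries.* For $o\in O$, give the query in slot $t$ the *weight* $\phi_o(y_t)^2$. Call the query *early* for $o$ if its weight is positive and the preceding queries have total weight less than $\lambda$. Let $Z_o$ be the total weight of the early queries. Then $Z_o\le\lambda+9w^2\le2\lambda$.

If $o(p)=o$, a query counted in $Q_p$ lies within $(w-\epsilon)+\epsilon/2$ of $o$, so its weight is at least $w^2$. Since $mw^2=\lambda/M$, we get
$$Z_o\ge\frac\lambda M\,\big|\{p\in P':o(p)=o,\ Q_p\ge m\}\big|.$$
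By (16),
$$\sum_{o\in O}\mathbb E\big[\mathbf 1\{\sigma_o=0\}Z_o\big]\ge w^2n'/8.\tag{17}$$
Call a query *wide* for $o$ if $b_t-a_t\ge\phi_o(y_t)/16$, and *narrow* otherwise. We bound the contributions of the two kinds to (17) separately.

*Step 5: wide queries.* Here we count all wide queries, whether early or not. Given $\sigma_o=0$, the radius $s_o$ is independent of the whole history. Averaging over $s_o$ shows that the query in slot $t$ contributes at most
$$\frac1w\int_0^{\min\{16(b_t-a_t),\,3w\}}v^2\,dv\le16^\beta(3w)^{2-\beta}(b_t-a_t)^\beta .$$
This inequality is where we use $\beta\le3$. The contribution is zero unless $\|y_t-o\|<3w$, which holds for at most one $o$. So the wide queries contribute to (17) at most
$$16^\beta(3w)^{2-\beta}\,\mathbb E\sum_tq_t(b_t-a_t)^\beta.\tag{18}$$

*Step 6: narrow queries.* Fix $o$ and all prior variables except $\sigma_o$. For $\sigma\in\{0,1\}$, let $\mu_\sigma$ and $\mathbb E_\sigma$ be the mean function and the expectation when $\sigma_o=\sigma$. Let $Z_o^\sigma$ be the weight of the early queries whose interval misses $\mu_\sigma(y_t)$. Since $\mu_0-\mu_1=\phi_o/16$, a narrow interval misses at least one of the two means. The narrow early queries therefore have weight at most $Z_o^0+Z_o^1$.

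Stop the history when the total weight first reaches $\lambda$, or at $T$. The stopped history determines $Z_o^1$. Let $\Lambda$ be its likelihood ratio of $\mu_0$ to $\mu_1$. Under $\mu_1$, each query multiplies the squared likelihood ratio by a factor whose conditional mean is at most $\exp(10\phi_o(y_t)^2/256)$, by the $\chi^2$ bound. The stopped weight is at most $2\lambda$, so the resulting supermartingale gives $\mathbb E_1\Lambda^2\le e^\lambda$.

By the Cauchy–Schwarz inequality and $Z_o^1\le2\lambda$,
$$\mathbb E_0Z_o^1=\mathbb E_1[\Lambda Z_o^1]\le\sqrt{2\lambda e^\lambda\,\mathbb E_1Z_o^1}\le\frac\lambda8+4e^\lambda\,\mathbb E_1Z_o^1 .$$
Averaging over the prior gives
$$\mathbb E\big[\mathbf 1\{\sigma_o=0\}(Z_o^0+Z_o^1)\big]\le\frac\lambda{16}+4e^\lambda\,\mathbb EZ_o^{\sigma_o}.$$

The queries counted in $Z_o^{\sigma_o}$ are wrong for the true instance. Each has weight at most $9w^2$ and is counted for only one $o$. Hence $\sum_oZ_o^{\sigma_o}\le\min\{9w^2W,\,2\lambda|O|\}$. So the narrow queries contribute to (17) at most
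$$\frac{w^2n'}{16}+36\,w^2\epsilon^{-\gamma}\,\mathbb E\min\{W,n'\}.\tag{19}$$

Combining (17)–(19) and dividing by $w^2$, we obtain
$$\frac{n'}{16}\le16^\beta3^{2-\beta}w^{-\beta}\,\mathbb E\sum_tq_t(b_t-a_t)^\beta+36\,\epsilon^{-\gamma}\,\mathbb E\min\{W,n'\}.$$
The ratios $n'/n$ and $w/\bar w$ are bounded above and below by positive constants, so (15) follows. $\square$

**Theorem 2.** *Let $\bar R$ be the supremum of an algorithm's regret $R(T)$ over $\mathcal I_T(z,C_0)$. There are $\kappa_0>0$ and $T_0$, depending only on $d,z,\beta_1,\beta_2,\eta$, such that the following hold for $T\ge T_0$.*

*(a) Every algorithm has $\bar R\ge\kappa_0T^{\frac{z+1}{z+2}}$.*

*(b) If $\beta_1\le3$ and $\beta_1<z+2$, then for every $c\ge0$, every uniformly valid algorithm has $\bar R\ge\kappa_0\Phi_{z,\beta_1}(T)$.*

*(c) If $\beta_1=1$, the bound in (b) holds for every slotwise valid algorithm, provided that $T_0$ may also depend on $c$.*

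*Proof.* For (a), apply Lemma 5 with $\beta=0$, $\gamma=1$, and the largest dyadic $\epsilon$ such that $\kappa\epsilon^{-z-2}>T$. The hypotheses hold for large $T$. Inequality (14) is impossible for this $\epsilon$, so $\bar R\ge\kappa T\epsilon$, which proves (a).

For (b), put $\beta=\beta_1$. By (a), we may assume that $\epsilon_1(T)>\epsilon_0(T)$. Let $\gamma=\beta/(2+4\beta_2)$ if $\beta>0$, and let $\gamma=1$ otherwise. Decrease $\epsilon_*$ so that $\epsilon_*\le1/e$ and $\epsilon_*^\gamma\le\kappa/2$.

Let $\epsilon$ be the largest dyadic number not exceeding $\min\{\epsilon_*,\epsilon_1(T)\}$. Then $T\ge2^d\epsilon^{-z}$ for large $T$, and $\Phi_{z,\beta}(T)\le CT\epsilon$. It suffices to prove $T\epsilon\le C\bar R$. This is immediate if $\bar R\ge\kappa T\epsilon$, so we may assume that (14) and (15) hold.

We first show that
$$c\,n\,\bar w^\beta\le C\bar R.\tag{20}$$
If $\beta=0$, every query costs at least $c$, and (14) suffices. Otherwise put $\delta=\epsilon^{2\gamma}$. By (2), the expected number of queries with $\delta_t>\delta$ is at most $\bar R/(c\eta\delta^{\beta_2})$. Uniform validity then gives
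$$\mathbb E\min\{W,n\}\le n\delta+\frac{\bar R}{c\eta\,\delta^{\beta_2}}.\tag{21}$$
Substitute (21) into (15). We have $\epsilon^{-\gamma}n\delta\le\kappa n/2$ and $\epsilon^{-\gamma}\delta^{-\beta_2}=\epsilon^{-\beta/2}\le\bar w^{-\beta}$. Therefore
$$\frac{\kappa n}2\le\Big(1+\frac1\eta\Big)\frac{\bar R}{c\,\bar w^\beta},$$
which is (20).

Next, $\ln(e+T/c)\le C\ell$. This is clear if $T\le c$, since $\ell\ge1$. If $T>c$, it follows from $\epsilon^{z+3-\beta}\le\epsilon_1^{z+3-\beta}\le2\sqrt{c/T}$. Consequently,
$$T\epsilon\le T\epsilon_1^{z+3-\beta}\epsilon^{\beta-z-2}\le Cc\,\ell^{\frac\beta{z+2}}\epsilon^{\beta-z-2}=Cc\,n\bar w^\beta\le C\bar R.$$
This proves (b).

For (c), slotwise validity gives (21) with $T\delta$ in place of $n\delta$. When $\beta=1$, the inequality $\epsilon\le\epsilon_1(T)$ implies $T\le c\,n\ln(e+T/c)$. For fixed $c$, the quantity $\epsilon^\gamma$ decreases polynomially in $T$. Hence $\epsilon^{-\gamma}T\delta=T\epsilon^\gamma\le\kappa n/2$ for large $T$, and the rest of the proof of (b) applies unchanged. $\square$

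Together with Theorem 1, parts (a), (c) and (b) give the first, second and third lines of (1), respectively.

## V. NUMERICAL ILLUSTRATION

The table evaluates the rates for fixed $c>0$ and $d_X=d_K=2$, the dimensions used in the experiments of [3]. Its entries come from the theorems, not from simulations. The class with $z=4$ contains all instances. The value $z=2$ applies, for example, when the best arm is a Lipschitz function of the context and the gap grows linearly with the distance from it.

| Cost exponent | Bound proved in [3] | Minimax rate, $z=4$ | Minimax rate, $z=2$ |
|---|---|---|---|
| $\beta_1>1$ | $T^{5/6}\ln T$ | $T^{5/6}$ | $T^{3/4}$ |
| $\beta_1=1$ | $T^{5/6}\ln T$ | $T^{5/6}(\ln T)^{1/36}$ | $T^{3/4}(\ln T)^{1/16}$ |
| $\beta_1=1/2$ | not covered | $T^{11/13}(\ln T)^{1/78}$ | $T^{7/9}(\ln T)^{1/36}$ |
| $\beta_1=0$ | not covered | $T^{6/7}$ | $T^{4/5}$ |

## VI. CONCLUSIONS

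For every fixed cost function of the form (2), we determined the minimax regret up to a constant factor and gave one algorithm that attains it for every positive zooming dimension. With valid prior information, paid queries leave the order of the regret unchanged exactly when $\beta_1>1$. The exponent $\beta_2$ affects only the constants. The dependence on $c$ is also sharp when $\beta_1\le3$ and $\beta_1<z+2$. For the remaining values of $\beta_1$, we have not determined the rate when $c$ grows with $T$.
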